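# Randomized Anti-Unwinding Attitude Control with Time-Varying Inertia: Exponential Identification from Exact Measurements and a Sharp Cube-Root Law under Exogenous Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao, Hu, Li, Shi and Yi obtained unwinding-free exponential convergence of attitude tracking and inertia estimation errors for a constant inertia, zero disturbance and an interval exciting regressor. This paper removes these three hypotheses. The inertia may be any bounded, uniformly positive definite Lipschitz function of time, and the disturbance any bounded measurable function. Both must be exogenous, meaning that they do not react to a random dither added to the torque. With exact measurements and no prior bounds, the tracking errors converge exponentially without unwinding, and the error in the *current* inertia converges exponentially with probability one. The torque is bounded and the dither may decay, but the feedback gain and sampling rate grow exponentially. When bounds on the uncertainty and the initial error are known, a sampled-data version tolerates small exogenous sensor noise of unknown size $\nu$. Its ultimate tracking error is $O(\nu)$ and its ultimate root-mean-square inertia error is $O(\nu^{1/3})$. The exponent $1/3$ is shown to be optimal among bounded-torque controllers that hold a set point. On references that do not come to rest, no deterministic bounded-torque tracking controller identifies every such inertia.

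**Index Terms.** Attitude tracking, anti-unwinding, time-varying inertia, randomized estimation, exponential convergence, measurement noise.

## I. Introduction

The inertia of a spacecraft changes when appendages deploy or payloads move. It is therefore desirable to identify the inertia while tracking a reference attitude. A quaternion-based controller must also prevent unwinding, the needless rotation caused by the double cover of $SO(3)$ [1]. Barrier functions accomplish this by keeping the scalar part of the error quaternion away from zero [2]. Classical adaptive designs identify a constant inertia when the commanded motion is sufficiently rich [3].

Shao *et al.* [4] replaced persistent excitation (PE) by interval excitation (IE). Their Theorem 1 gives exponential convergence of the tracking and parameter errors without unwinding, provided that the inertia is constant, there is no disturbance or noise, and a closed-loop regressor is IE. Recent composite controllers for Euler–Lagrange systems likewise assume constant parameters and IE [5]. Shen *et al.* [6] dispense with excitation, but recover only the excited component of a constant parameter vector.

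The authors of [4] note that their stored data produce an estimation error once the inertia varies, and they leave a remedy to future work. The results on varying parameters known to us do not close this gap. Some assume a known form of variation [7]. Others obtain convergence of the state but not of the estimate [8], [9], or bring the estimate into a residual set under an excitation condition [10], [11].

This paper obtains convergence of both errors for an inertia that varies indefinitely and follows no model. The inertia is Lipschitz, the disturbance is bounded, and all uncertainties are exogenous. Theorem 1 establishes exponential convergence from exact measurements, for every bounded Lipschitz reference rate and every initial state allowed in [4]. Theorem 2 assumes known bounds and treats small sensor noise of unknown size. Proposition 1 and Theorem 3 are converse results. For this class of uncertainties and bounded torque, they show that randomization is needed, that the torque slew rate cannot stay uniformly bounded if the estimate is to converge uniformly, and that the noise exponent of Theorem 2 is optimal. Unlike the controller of [4], ours do not have constant gains.

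Several ingredients are borrowed. Exponential scaling of the error [12] and shrinking funnels [13] are established ways to force tracking, so the novelty here concerns identification. Fast signal injection is known to expose the input gain of a plant [14]. Goldenshluger and Polyak [15] and Granichin [16] used random inputs to reject arbitrary exogenous errors in regression. Exactness without noise, combined with optimal accuracy under noise, is the goal of robust exact differentiation [17], and a differencing step is adapted to the noise in [18]. Our lower bounds use the two-point method of nonparametric statistics, where the exponent $1/3$ is familiar for Lipschitz signals [19]. Here that method has to be carried out in closed loop, with continuous observation and pathwise bounded noise.

Section II states the problem and two lemmas. Section III constructs the estimator and controllers. Section IV compares the results with [4] and proves the converses, and Section V concludes.

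## II. Problem Formulation and Preliminaries

We write $\|\cdot\|$ for the Euclidean or induced norm, $\|\cdot\|_F$ for the Frobenius norm, $S(x)y=x\times y$, and $\odot$ for the quaternion product. Differential relations hold almost everywhere. The letter $c$ denotes positive deterministic constants that may change from line to line.

### A. Attitude Dynamics

The unit quaternion $q$ and the body angular velocity $\omega$ obey

$$\dot q=\tfrac12\,q\odot[\omega^\top,0]^\top,\qquad \frac{d}{dt}\big(J(t)\omega\big)=-S(\omega)J(t)\omega+u+d(t),\tag{1}$$

where $u$ is the control torque and $d$ is a disturbance. The measurement is

$$y=(y_q,y_\omega)=(q,\omega)+n(t)\in\mathbb R^7,$$

with Borel measurable noise $n$.

For a reference $(q_r,\omega_r)$ obeying the same kinematics, set $q_e=[q_{ev}^\top,q_{e4}]^\top=q_r^{-1}\odot q$ and $\omega_e=\omega-C\omega_r$, where

$$C=(q_{e4}^2-\|q_{ev}\|^2)I+2q_{ev}q_{ev}^\top-2q_{e4}S(q_{ev}).$$

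Then $\dot q_e=\frac12q_e\odot[\omega_e^\top,0]^\top$ and $\dot C=-S(\omega_e)C$.

**Assumption 1.** $J$ is symmetric and Lipschitz, $d$ is measurable, and for some $M\ge2$,

$$M^{-1}I\le J(t)\le MI,\qquad\|\dot J(t)\|\le M,\qquad\|d(t)\|\le M.$$

**Assumption 2.** $\omega_r$ is Lipschitz, with $\|\omega_r\|\le M$ and $\|\dot\omega_r\|\le M$.

**Assumption 3 (exogeneity).** The functions $J,d,n$, the reference and the initial state are fixed. They do not depend on the random numbers drawn by the controller.

All probabilities in the results refer to those random numbers. The functions $d$ and $n$ need have no statistical properties, so biases are allowed.

### B. Error Dynamics

Fix a rate $\lambda>0$. For $q_{e4}\ne0$ define

$$\xi=\frac{q_{ev}}{q_{e4}},\qquad s=\omega_e+4\lambda\xi,\qquad X=\max\{\|s\|,\,2\lambda\|\xi\|\}.$$

These satisfy

$$\|q_{ev}\|\le\frac X{2\lambda},\qquad\|\omega_e\|\le3X,\qquad|q_{e4}|=(1+\|\xi\|^2)^{-1/2}.\tag{2}$$

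The kinematics give $\dot\xi=Q\omega_e$, where $Q=\frac12(I+S(\xi)+\xi\xi^\top)$. Note that $\|Q\|=\frac12(1+\|\xi\|^2)$ and $\xi^\top Q=\frac12(1+\|\xi\|^2)\xi^\top$.

Let $A=J^{-1}$, so that $M^{-1}I\le A\le MI$ and $\|\dot A\|\le M^3$. Then

$$\dot\omega=Au+f(t,\omega),\qquad\dot s=Au+g,\tag{3}$$

where

$$f=A\big(d-\dot J\omega-S(\omega)J\omega\big),\qquad g=f+S(\omega_e)C\omega_r-C\dot\omega_r+4\lambda Q\omega_e.$$

Since $\|\omega\|\le\|\omega_e\|+M$, we have

$$\|f\|,\ \|g\|\le c_0\Pi,\qquad\Pi=(1+\|\xi\|^2)(1+\|\omega_e\|^2),\qquad c_0=3M^4+\lambda.\tag{4}$$

### C. Control Objective

Given $q_{e4}(0)\ne0$, we seek a bounded torque and a causal estimate $\hat J(t)$ such that $q_{ev}$, $\omega_e$ and $\hat J(t)-J(t)$ converge to zero exponentially when $n=0$. As in [4], *no unwinding* means that $q_{e4}$ never vanishes. By (2), it suffices to keep $X$ bounded. When $n\neq0$, we seek the best order of accuracy in the size of $n$.

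### D. Definitions and Lemmas

The first lemma reduces the tracking problem to a bound on $s$.

**Lemma 1.** Let $F>0$ be such that $e^{\lambda t}F(t)$ is nondecreasing and $X(0)\le F(0)$. If $\|s\|\le F$ on $[0,t^*)$, then $X\le F$ on $[0,t^*)$.

*Proof:* See Appendix A.

The second lemma is needed only for the lower bounds. It provides a bounded random signal in which small causal perturbations are hard to detect.

**Definition 1.** Let $0<\eta\le T$ and $\eta_i=2^{-i}\eta$ for $i\ge0$. To each interval $[l\eta_i,(l+1)\eta_i)$ that meets $[0,T]$, attach a coefficient $\zeta_{i,l}\in[-1,1]^m$. All scalar entries are independent, with density $\phi(x)=\cos^2(\pi x/2)$ on $[-1,1]$. The *masking signal* is

$$Z_\zeta(t)=\alpha\sum_{i\ge0}2^{-i/4}\zeta_{i,\lfloor t/\eta_i\rfloor},\qquad\alpha=\frac{1-2^{-1/4}}{\sqrt m},$$

so that $\|Z_\zeta\|\le1$. A process $D(t)$ is *strictly causal* if, for each $t$, it is a measurable function of the coefficients whose intervals begin strictly before $t$.

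**Lemma 2.** Let $D:[0,T]\to\mathbb R^m$ be strictly causal, with $\|D\|\le b$ and Lipschitz constant at most $b/\eta$, where $b$ is deterministic. Then there is a family of real coefficients $\zeta'$, measurable in $\zeta$, such that $Z_{\zeta'}=Z_\zeta+D$ and

$$|\mathbb P(\zeta'\in\mathcal S)-\mathbb P(\zeta\in\mathcal S)|\le c\,b\sqrt{T/\eta}\tag{5}$$

for every measurable set $\mathcal S$. The constant $c$ depends only on $m$.

*Proof:* See Appendix B.

## III. Estimator and Controller Design

The torque is the sum of a feedback and a random dither. We first analyze an estimator that correlates the dither with increments of the measured rate. We then supply one feedback for exact measurements and one for noisy measurements.

### A. Randomized Estimation of the Inertia

Choose parameters such that

$$0<\kappa\le\tfrac13,\qquad0<h_0\le1,\qquad4\lambda h_0^\kappa\le1,\qquad0\le h_{\min}\le h_0,\tag{6}$$

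and a threshold $L\in(0,\infty]$. Let $\sigma_0,\sigma_1,\dots$ be independent and uniform on $\{-1,1\}^3$. The sampling times are $t_0=0$ and $t_{k+1}=t_k+h_k$. On $[t_k,t_{k+1})$ the dither is

$$p(t)=p_k=a_k\sigma_k,\qquad a_k=h_k^{(1-3\kappa)/2}.\tag{7}$$

At time $t_{k+1}$ compute

$$v_k=\frac{y_\omega(t_{k+1})-y_\omega(t_k)}{h_k}.$$

Set $\chi_k=1$ if $\|v_k\|>L$, which we call an *alarm*, and $\chi_k=0$ otherwise. Then update

$$h_{k+1}=\begin{cases}2h_k,&\chi_k=1,\\ \max\{h_{\min},\,h_ke^{-2\lambda h_k}\},&\chi_k=0,\end{cases}\tag{8}$$

$$\hat A_{k+1}=(1-\gamma_k)\hat A_k+(1-\chi_k)\,h_k^{(1+\kappa)/2}\,v_k\sigma_k^\top,\qquad\gamma_k=h_k^{1-\kappa},\tag{9}$$

with $\hat A_0=I$. Put $\hat A(t)=\hat A_k$ on $[t_k,t_{k+1})$.

By (8), $h_k\ge h_0e^{-2\lambda t_k}$, so the sampling times do not accumulate. Let $\mathcal F_k$ be generated by $\sigma_0,\dots,\sigma_{k-1}$. Then $h_k$, $t_k$ and $t_{k+1}$ are $\mathcal F_k$-measurable.

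**Lemma 3.** Let $H:[0,\infty)\to(0,h_0]$ be deterministic, with $e^{2\lambda t}H(t)$ nondecreasing. Suppose that for all $k$, $h_k\le H(t_k)$ and

$$v_k=A(t_k)p_k+w_k+r_k,\qquad\|r_k\|\le\bar c\,h_k^{1/2},\qquad(1-\chi_k)\|v_k\|\le\bar c,\tag{10}$$

where $w_k$ is $\mathcal F_k$-measurable and $\bar c$ is deterministic. Then

$$\mathbb E\|\hat A(t)-A(t)\|_F^2\le c\,H(t)^{2\kappa}\qquad(t\ge0),\tag{11}$$

where $c$ depends only on $\bar c,M,\kappa,h_0$. If $L=\infty$, then also $\|\hat A(t)-A(t)\|=O(\sqrt t\,H(t)^\kappa)$ almost surely as $t\to\infty$.

*Proof:* **Step 1: decomposition.** If $\chi_k=0$, then (10) gives $\|w_k\|\le2\bar c+2M$. Let $\bar w_k=w_k$ whenever this inequality holds, and $\bar w_k=0$ otherwise. Thus $\bar w_k$ is bounded and $\mathcal F_k$-measurable. Since $\mathbb E\sigma_k=0$ and $\mathbb E\sigma_k\sigma_k^\top=I$, the matrices

$$m_k=\big(A(t_k)p_k+\bar w_k\big)\sigma_k^\top-a_kA(t_k)$$

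are uniformly bounded martingale differences. Considering both values of $\chi_k$, we find

$$\big\|(1-\chi_k)v_k\sigma_k^\top-a_kA(t_k)-m_k\big\|\le c\,(h_k^{1/2}+\chi_k).$$

Now $h_k^{(1+\kappa)/2}a_k=\gamma_k$ and $\|A(t_{k+1})-A(t_k)\|\le M^3h_k$. Hence (9) gives $\hat A_k-A(t_k)=N_k+B_k$, where $N_0=0$, $\|B_0\|\le M$ and, for some constant $c_1$,

$$N_{k+1}=(1-\gamma_k)N_k+h_k^{(1+\kappa)/2}m_k,\tag{12}$$

$$\|B_{k+1}\|\le(1-\gamma_k)\|B_k\|+c_1h_k+c_1\chi_kh_k^\kappa.\tag{13}$$

**Step 2: drift and alarms.** Write $\varrho(t)=H(t)^\kappa$ and $\varrho_k=\varrho(t_k)$. By (6), $4\lambda h_k\le\gamma_k\le1$. The hypotheses on $H$ give

$$h_k\le\gamma_k\varrho_k,\qquad\varrho_{k+1}^i\ge e^{-2\lambda h_k}\varrho_k^i\ge(1-\gamma_k/2)\varrho_k^i\quad(i=1,2).\tag{14}$$

From (8),

$$h_{k+1}^\kappa\ge(1-\gamma_k)h_k^\kappa+\chi_k(2^\kappa-1)h_k^\kappa.$$

Take $c_2=\max\{2c_1,Mh_0^{-\kappa}\}$ and $c_3=c_1/(2^\kappa-1)$. Induction in (13) then yields

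$$\|B_k\|\le c_2\varrho_k+c_3h_k^\kappa\le(c_2+c_3)\varrho_k.\tag{15}$$

**Step 3: fluctuations.** By (12),

$$\mathbb E\big[\|N_{k+1}\|_F^2\mid\mathcal F_k\big]\le(1-\gamma_k)\|N_k\|_F^2+c\,h_k^{1+\kappa}.\tag{16}$$

Because the sampling times are random, we use the deterministic weight

$$W(t)=\exp\int_0^t\frac{d\tau}{2\varrho(\tau)}.$$

On $[t_k,t_{k+1}]$ we have $\varrho\ge\varrho_k/2$. Therefore $W(t_{k+1})\le e^{\gamma_k}W(t_k)$, and

$$(1-\gamma_k)W(t_{k+1})\le W(t_k),\qquad W(t_{k+1})h_k^{1+\kappa}\le2e\int_{t_k}^{t_{k+1}}W\varrho\,d\tau.$$

Fix $t$ and let $\bar k$ be the index with $t_{\bar k}\le t<t_{\bar k+1}$. This index has a deterministic upper bound, and $\{k<\bar k\}=\{t_{k+1}\le t\}\in\mathcal F_k$. Multiply (16) by $W(t_{k+1})\mathbf 1_{\{k<\bar k\}}$, take expectations and sum over $k$. Since $W(t_{\bar k})\ge W(t)/e$, we obtain

$$\mathbb E\|N_{\bar k}\|_F^2\le c\int_0^te^{-\vartheta(\tau)}\varrho(\tau)\,d\tau,\qquad\vartheta(\tau)=\int_\tau^t\frac{d\tau'}{2\varrho(\tau')}.$$

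By (6), $\vartheta(\tau)\ge2\lambda(t-\tau)$. Hence

$$\varrho(\tau)^2\le\varrho(t)^2e^{4\kappa\lambda(t-\tau)}\le\varrho(t)^2e^{2\vartheta(\tau)/3}.$$

Substituting $d\tau=-2\varrho\,d\vartheta$ bounds the last integral by $6\varrho(t)^2$. Finally, $\|A(t)-A(t_{\bar k})\|\le M^3h_{\bar k}$ and $h_{\bar k}\le\varrho_{\bar k}\le2\varrho(t)$. Together with (15), this proves (11).

**Step 4: almost sure bound.** If $L=\infty$, the $h_k$ are deterministic. By (12), each entry of $N_k$ is a sum of bounded martingale differences with deterministic weights. The sum $V_k$ of the squared weights satisfies $V_{k+1}\le(1-\gamma_k)V_k+\gamma_k\varrho_k^2$, so $V_k\le2\varrho_k^2$ by (14).

The Azuma–Hoeffding inequality [20] states that a sum of martingale differences bounded by constants $b_i$ exceeds $x$ in modulus with probability at most $2\exp(-x^2/(2\sum b_i^2))$. For a suitable $c$ and all $k\ge2$, it gives

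$$\mathbb P\big(\|N_k\|>c\varrho_k\sqrt{\ln k}\big)\le18k^{-2}.$$

Also $k\le t_ke^{2\lambda t_k}/h_0$, so $\ln k=O(t_k)$. The Borel–Cantelli lemma and (15) complete the proof. ∎

### B. Controller for Exact Measurements

Take $L=\infty$ and $h_{\min}=0$, so that $h_k=h_0e^{-2\lambda t_k}$. Apply

$$u=-e^{\lambda t}\,\Pi\,s+p.\tag{17}$$

Set $\hat J=\hat A^{-1}$ when $\hat A$ is invertible, and $\hat J=I$ otherwise. Neither the controller nor the estimator uses $M$.

**Theorem 1.** Consider (1) under Assumptions 1–3, with $n=0$ and any initial state satisfying $q_{e4}(0)\ne0$. Under (6)–(9) and (17), the solution exists for all $t\ge0$ and the following hold.

1. For every realization of the dither, there is no unwinding, $\|u\|\le c$, and
$$\|q_{ev}(t)\|+\|\omega_e(t)\|\le c\,e^{-\lambda t}.$$
2. The estimator satisfies $\mathbb E\|\hat A(t)-J(t)^{-1}\|^2\le c\,e^{-4\kappa\lambda t}$ and, with probability one,
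$$\|\hat J(t)-J(t)\|=O\big(\sqrt t\,e^{-2\kappa\lambda t}\big)\qquad(t\to\infty).$$
3. Suppose also that $\kappa<1/3$ and that the ideal torque $u_r=\frac d{dt}(J\omega_r)+S(\omega_r)J\omega_r-d$ is Lipschitz. Then, for every realization,
$$\|u(t)-u_r(t)\|+\|\dot\omega_e(t)\|\le c\,e^{-(1-3\kappa)\lambda t}.$$

The constants $c$ depend only on $M$, $X(0)$ and the design parameters, and in item 3 also on the Lipschitz constant of $u_r$.

*Proof:* 1) Work on the maximal interval on which the solution exists and $q_{e4}\ne0$. Put $c_4=c_0+2M$. By (3), (4) and $\|p\|\le\sqrt3$,

$$\frac d{dt}\|s\|\le\Pi\big(c_4-e^{\lambda t}\|s\|/M\big).$$

Hence $\|s\|\le R_1:=\max\{\|s(0)\|,Mc_4\}$. For $z=e^{\lambda t}s$ it follows that

$$\frac d{dt}\|z\|\le e^{\lambda t}\Pi\big(c_4+\lambda R_1-\|z\|/M\big),$$

so $\|z\|\le\max\{\|s(0)\|,M(c_4+\lambda R_1)\}$. Lemma 1 gives $X\le ce^{-\lambda t}$. By (2), $\omega$ is bounded and $|q_{e4}|$ is bounded away from zero, so the interval is $[0,\infty)$. The torque $u=-\Pi z+p$ is bounded.

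2) By item 1, $\dot\omega$, $\dot s$ and $\dot\Pi$ are bounded, and so is $v_k$. The feedback $u_f=-\Pi z$ satisfies $\|\dot u_f\|\le ce^{\lambda t}$. Its variation on $[t_k,t_{k+1}]$ is therefore at most $ce^{\lambda t_k}h_k\le ch_k^{1/2}$. Define

$$w_k=\frac1{h_k}\int_{t_k}^{t_{k+1}}\big[A(\tau)u_f(t_k)+f(\tau,\omega(t_k))\big]d\tau.\tag{18}$$

This is $\mathcal F_k$-measurable, because $J$ and $d$ are fixed functions. The remainder $r_k$ in (10) is the average over $[t_k,t_{k+1}]$ of

$$A(\tau)\big(u_f(\tau)-u_f(t_k)\big)+\big(A(\tau)-A(t_k)\big)p_k+f(\tau,\omega(\tau))-f(\tau,\omega(t_k)).\tag{19}$$

On bounded sets, $f$ is Lipschitz in $\omega$ uniformly in $\tau$. Thus $\|r_k\|\le ch_k^{1/2}$, and Lemma 3 applies with $H(t)=h_0e^{-2\lambda t}$. Once $\|\hat A-A\|\le1/(2M)$, the matrix $\hat A$ is invertible and $\|\hat J-J\|\le2M^2\|\hat A-A\|$. This proves item 2.

3) Put $\mu=(1-3\kappa)\lambda$, so that $\|p\|\le ce^{-\mu t}$. By item 1, $g=-Au_r+O(e^{-\lambda t})$ and $\Pi=1+O(e^{-2\lambda t})$. The bounded variable $\tilde z=z+u_r$ therefore satisfies

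$$\dot{\tilde z}=e^{\lambda t}\big[-A\tilde z+O(e^{-\mu t})\big].$$

For $Y=e^{\mu t}\|\tilde z\|$ this gives

$$\dot Y\le e^{\lambda t}\big[c-(M^{-1}-\mu e^{-\lambda t})Y\big].$$

After a fixed time $\mu e^{-\lambda t}\le1/(2M)$, so $Y$ is bounded. The claim follows from $u-u_r=-\tilde z+O(e^{-\mu t})$ and $\dot\omega_e=A(u-u_r)+O(e^{-\lambda t})$. ∎

### C. Controller for Noisy Measurements

The growing gain in (17) would amplify sensor noise. We now saturate and sample the feedback, and let the alarms adjust the period to the noise. Suppose that $M$ and a bound $R\ge X(0)$ are known.

On the set $\{X\le R+1\}$, let $G$ be the maximum of $c_0\Pi$ and let $q_*>0$ be the minimum of $|q_{e4}|$. Let $\hat s$ be obtained by substituting $y$ for $(q,\omega)$ in the formulas defining $s$. These formulas are smooth where $q_{e4}\ne0$. Hence there is $c_s\ge1$, depending only on $M,R,\lambda$, such that $\|\hat s-s\|\le c_s\|n\|$ on this set whenever $\|n\|\le q_*/2$.

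Define

$$U=M\big(G+2M+1+\lambda(R+1)\big),\qquad L=M(U+2)+G+2,$$

$$K_0=2MUc_s,\qquad K_1=4K_0+8L.$$

In addition to (6), require $h_0\le\min\{q_*,1/(2K_1)\}$. On $[t_k,t_{k+1})$ apply the constant torque

$$u=-\frac{U\,\hat s(t_k)}{\max\{\|\hat s(t_k)\|,\ MUh_k\}}+p_k.\tag{20}$$

Let $\hat J$ be the inverse of the Frobenius projection of $\hat A$ onto the convex set of symmetric matrices with spectrum in $[M^{-1},M]$.

**Theorem 2.** Consider (1) under Assumptions 1–3, with $X(0)\le R$ and $\|n(t)\|\le h_0/4$ for all $t$. Apply (7)–(9) and (20) with the parameters above, and define

$$H(t)=\max\Big\{h_0e^{-\lambda t},\ h_{\min},\ 4\sup_{\tau\le t}e^{-\lambda(t-\tau)}\|n(\tau)\|\Big\}.$$

Then, for every realization of the dither, there is no unwinding, $\|u\|\le U+2$, and

$$X(t)\le X(0)e^{-\lambda t}+K_1H(t).\tag{21}$$

Moreover,

$$\big(\mathbb E\|\hat J(t)-J(t)\|^2\big)^{1/2}\le c\,H(t)^\kappa,\tag{22}$$

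where $c$ depends only on $M,R,\lambda,\kappa,h_0$.

In particular, let $\kappa=1/3$, $h_{\min}=0$ and $\nu=\limsup_{t\to\infty}\|n(t)\|$. Then the ultimate tracking error is $O(\nu)$ and the ultimate root-mean-square inertia error is $O(\nu^{1/3})$, although the controller does not know $\nu$.

*Proof:* Note that $H\le h_0$, that $\|n\|\le H/4$, and that $e^{\lambda t}H(t)$ is nondecreasing. Write $H_k=H(t_k)$ and $s_k=s(t_k)$. If $h_k\le h_0$, then $H_k\le2H(t)$ on $[t_k,t_{k+1}]$.

Let $t^*$ be the first time at which $X=R+1$, with $t^*=\infty$ if there is none. We show by induction that, for $t_k<t^*$,

$$h_k\le H_k,\qquad\|s_k\|\le\max\{X(0)e^{-\lambda t_k},\ 2(K_0+L)H_k\}.\tag{23}$$

Both inequalities hold at $k=0$. Assume them at $k$. Then $\|u\|\le U+2$ on the $k$th interval, and (3) gives $\|\dot\omega\|,\|\dot s\|\le L-2$ there, up to time $t^*$. Suppose that $t_{k+1}<t^*$.

*The period.* If $\chi_k=0$, then (8) gives $h_{k+1}\le H_{k+1}$. If $\chi_k=1$, the excess of $\|v_k\|$ over $L-2$ is due to noise, so

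$$h_{k+1}=2h_k<\|n(t_k)\|+\|n(t_{k+1})\|\le H_{k+1}.$$

*The tracking error.* If $\|s_k\|<K_0H_k$, then

$$\|s_{k+1}\|\le(K_0+L)H_k\le2(K_0+L)H_{k+1}.$$

Otherwise $\|\hat s(t_k)-s_k\|\le\|s_k\|/(8MU)$. It follows that $\|\hat s(t_k)\|\ge\|s_k\|/2\ge MUh_k$, so the feedback is saturated. It also follows that the unit vectors along $\hat s(t_k)$ and $s_k$ differ by at most $1/(MU)$. Let $\bar A$ be the average of $A$ over the interval. The eigenvalues of $h_kU\bar A/\|s_k\|$ lie between $h_kU/(M\|s_k\|)$ and $1$. Hence

$$\begin{aligned}\|s_{k+1}\|&\le\Big\|\Big(I-\frac{h_kU}{\|s_k\|}\bar A\Big)s_k\Big\|+h_k(1+2M+G)\\&\le\|s_k\|-\lambda(R+1)h_k\le e^{-\lambda h_k}\|s_k\|.\end{aligned}$$

This proves (23).

Between samples, $\|s(t)\|\le\|s_k\|+Lh_k$. Also $X(0)e^{-\lambda t_k}\le X(0)e^{-\lambda t}+Lh_k$, because $\lambda R\le L$. Thus

$$\|s(t)\|\le X(0)e^{-\lambda t}+(2K_0+4L)H_k\le X(0)e^{-\lambda t}+K_1H(t).$$

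Lemma 1 gives (21) on $[0,t^*)$. In particular $X\le R+\frac12$ there, so $t^*=\infty$.

For (22), define $w_k$ by (18), with $u_f$ the held feedback in (20), and add $(n_\omega(t_{k+1})-n_\omega(t_k))/h_k$, where $n_\omega$ is the rate component of $n$. By Assumption 3, $w_k$ is still $\mathcal F_k$-measurable. The first term of (19) now vanishes, so $\|r_k\|\le ch_k$. By the definition of an alarm, $(1-\chi_k)\|v_k\|\le L$. Lemma 3 therefore applies. The projection is nonexpansive and fixes $A(t)$, so $\|\hat J-J\|\le M^2\|\hat A-A\|_F$, and (22) follows. ∎

## IV. Implications

In this section a *controller* is any measurable causal rule that produces $u$ and $\hat J$ from $y$ and a random seed. We require only that the closed loop have a unique solution, depending measurably and causally on $(d,n)$. The rule may observe $y$ continuously, have unlimited memory, and know the initial state and all bounds. It is *deterministic* if it uses no seed.

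**1) Recovery of the earlier conclusions.** In the setting of [4], $J$ is constant, $d=n=0$, and $\omega_r,\dot\omega_r,\ddot\omega_r$ are bounded. Then $u_r$ is Lipschitz, and all of Theorem 1 applies for $\kappa<1/3$.

Items 1 and 2 give the anti-unwinding and exponential convergence conclusions of [4, Theorem 1] without the IE hypothesis, with parameter convergence holding almost surely. The control regressor $\Phi$ of [4] is bounded along our solutions, so its product $\Phi\tilde\theta$ with the parameter error also decays exponentially. By item 3, the target dynamics of [4] hold up to an exponentially decaying term. At a set point both $\omega$ and $\dot\omega$ tend to zero, so the dither does not make the regressor PE.

**2) Randomization is necessary.** Re-initializing the estimator is suggested in [4] as a response to varying inertia. No deterministic rule of this kind can restore exact convergence in general, even on a PE reference.

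**Proposition 1.** Let $d=n=0$, and let the reference satisfy Assumption 2 with $\omega_r\not\to0$. Suppose a deterministic controller achieves $\omega_e\to0$ with bounded torque for a constant inertia $J_0>0$. Then $\hat J(t)-J(t)\not\to0$ for some bounded inertia $J(t)\ge J_0$, whose Lipschitz constant can be taken arbitrarily small.

*Proof:* Let $\omega(t)$ be the motion obtained with $J_0$. Both $\omega$ and $\dot\omega$ are bounded. For $\varepsilon>0$ set

$$J_1(t)=J_0+\varepsilon\big(\|\omega(t)\|^2I-\omega(t)\omega(t)^\top\big).$$

Then $J_1\ge J_0$, $\|\dot J_1\|\le c\varepsilon$ and $J_1\omega=J_0\omega$. The same motion and torque therefore solve (1) with $J_1$, and the controller returns the same estimate. Since $\|J_1-J_0\|=\varepsilon\|\omega\|^2\not\to0$, convergence fails for $J_0$ or for $J_1$. ∎

**3) Limits on randomized controllers.** The next result shows that fast torque variation and the cube root are both unavoidable.

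**Theorem 3.** Fix $M\ge2$ and $K\ge1$. There are $c_*,\nu_*>0$, depending only on $K$, such that the following hold for every controller, initial state and $t^*\ge1$.

1. Let $n=0$. Suppose that, for all seeds and all $(J,d)$ satisfying Assumption 1, $\|u\|\le K$, $\|\omega\|\le K$ and $u$ is $K$-Lipschitz on $[t^*-1,t^*]$. Then, for some fixed such $(J,d)$,
$$\mathbb P\big(\|\hat J(t^*)-J(t^*)\|\ge c_*\big)\ge\tfrac14.$$
2. Let $0<\nu\le\nu_*$. Suppose that, for all seeds, all $(J,d)$ satisfying Assumption 1 and all $\|n\|\le\nu$, we have $\|u\|\le K$ and $\|\omega\|\le K\nu^{1/3}$ on $[t^*-1,t^*]$. Then, for some fixed such $(J,d,n)$,
$$\mathbb P\big(\|\hat J(t^*)-J(t^*)\|\ge c_*\nu^{1/3}\big)\ge\tfrac14.$$

*Proof:* We compare two models on a window $[t_a,t^*]$ of length $T\le1$. Model 0 has $J=I$. Model 1 has $J=j(t)I$, where $j=1$ up to $t_a$, increases linearly to $1+\varepsilon$ at $t^*$, and is constant afterwards. Here $0<\varepsilon\le T$. The gyroscopic term vanishes in both models. Outside the window, $d=n=0$. Inside it, they are built from a masking signal $Z_\zeta$, translated to start at $t_a$ and independent of the seed.

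For each seed we shall construct $\zeta'$ such that Model 1 with $\zeta'$ produces the same measurements up to $t^*$ as Model 0 with $\zeta$, and such that the right side of (5) is at most $1/2$.

To see that this suffices, say that a model *succeeds* if $\|\hat J(t^*)-J(t^*)\|<\varepsilon/2$. For a fixed seed, let $\mathcal S$ be the set of coefficient families with entries in $[-1,1]$ on which Model 1 succeeds. If $\zeta'\in\mathcal S$, then Model 0 fails at $\zeta$. By (5),

$$\mathbb P(\text{Model 0 fails})\ge\mathbb P(\text{Model 1 succeeds})-\tfrac12.$$

After averaging over the seed, one of the models fails with probability at least $1/4$. By Fubini's theorem, it does so for some fixed $\zeta$, with the probability taken over the seed alone.

*Item 1.* Take $T=\eta=1$ and $m=3$. Let $d=Z_\zeta$ in Model 0 and $d=jZ_\zeta$ in Model 1. Along the solution of Model 0, $\dot\omega=u+Z_\zeta$. Define

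$$D=(1-1/j)\,u+\varepsilon\,\omega/j.$$

Then $\frac d{dt}(j\omega)=u+j(Z_\zeta+D)$, so the same motion solves Model 1 with masking signal $Z_\zeta+D$. Since $n=0$ and the state is continuous, $D$ is strictly causal. Its size and Lipschitz constant are at most $c\varepsilon$, with $c$ depending only on $K$. Lemma 2 supplies $\zeta'$ once $\varepsilon$ is small in terms of $K$.

*Item 2.* Take $T=\varepsilon=\theta\nu^{1/3}$, $\eta=\nu$ and $m=10$. The constant $\theta\in(0,1]$ is chosen below, and $\nu\le\nu_*:=\theta^{3/2}$ ensures $\eta\le T$. In both models let $(d,n/\nu)=Z_\zeta$.

Along the solution of Model 0, put $P=(j-1)\omega$, extended by zero before $t_a$. On the window,

$$\|\dot P\|\le K\nu^{1/3}+\varepsilon(K+1)\le b_0:=(2K+1)\nu^{1/3}.$$

Define

$$\delta(t)=\frac{P(t)-P(t-\nu)}{\nu}.$$

Then $\|\delta\|\le b_0$, and $\delta$ is $2b_0/\nu$-Lipschitz.

Let $(q',\omega')$ be the motion of Model 1 under the same torque and the disturbance $d+\delta$. Comparing momenta gives $j\omega'=\omega+\int_{t_a}^t\delta\,d\tau$, that is,

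$$\omega'(t)-\omega(t)=\frac1{j(t)}\Big(\frac1\nu\int_{t-\nu}^tP(\tau)\,d\tau-P(t)\Big).$$

This difference has size at most $b_0\nu$ and Lipschitz constant at most $3b_0$. For the attitudes,

$$\frac d{dt}(q'-q)=\tfrac12(q'-q)\odot[\omega^\top,0]^\top+\tfrac12q'\odot[(\omega'-\omega)^\top,0]^\top.$$

The first term is orthogonal to $q'-q$. Hence $\|q'-q\|\le b_0\nu$, and the derivative of $q'-q$ is at most $cb_0\nu$.

It follows that

$$D=\Big(\delta,\ \frac{q-q'}\nu,\ \frac{\omega-\omega'}\nu\Big)$$

has size at most $cb_0$ and Lipschitz constant at most $cb_0/\nu$. It is strictly causal, since $D(t)$ is determined by the continuous function $\omega$ on $[0,t]$. With masking signal $Z_\zeta+D$, Model 1 has the same measurements as Model 0. By uniqueness, $(q',\omega')$ is its closed-loop solution. The bound in (5) is at most $cb_0\sqrt{\varepsilon/\nu}\le c\sqrt\theta$, which is at most $1/2$ for $\theta$ small in terms of $K$. ∎

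At a set point, the controller of Theorem 2 with $h_{\min}=0$ meets the hypotheses of item 2 for all large $t^*$, with $K$ independent of $\nu$. Thus the exponent $1/3$ attained in (22) is optimal. Item 1 shows that uniform convergence of the estimate, as in Theorem 1, is incompatible with a uniform bound on the torque slew rate.

**4) Scope.** Choosing $h_{\min}>0$ in Theorem 2 bounds the sampling rate and every gain. It adds residual errors $O(h_{\min})$ in tracking and $O(h_{\min}^\kappa)$ in inertia. The optimal choice $\kappa=1/3$ uses a dither of constant amplitude, whereas a decaying dither needs $\kappa<1/3$. The estimate is not fed back, so tracking does not depend on its accuracy.

Assumption 3 excludes uncertainties that react to the dither, such as quantization errors or torque-dependent fuel use. The construction in Proposition 1, applied to each realization, shows that some restriction of this kind is needed. The constants have not been optimized, and no simulations are reported.

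## V. Conclusion

Unwinding-free exponential convergence of the tracking and inertia errors has been extended from a constant inertia under IE to exogenous Lipschitz inertia and bounded disturbances, with no excitation hypothesis on the reference. The extension uses exact measurements, a random dither, and a growing gain and sampling rate. With known bounds and small exogenous noise, a sampled-data controller attains the optimal cube-root identification accuracy without knowing the noise level. It remains open whether the noise estimate can be obtained without known bounds on the inertia and disturbance.

## Appendix A: Proof of Lemma 1

Where $\xi\ne0$, the relation $\dot\xi=Q(s-4\lambda\xi)$ gives

$$\frac d{dt}\|\xi\|\le\tfrac12(1+\|\xi\|^2)\big(\|s\|-4\lambda\|\xi\|\big).\tag{A1}$$

Suppose that $2\lambda\|\xi(t)\|>F(t)$ for some $t<t^*$. Let $t'<t$ be the last time before $t$ at which $2\lambda e^{\lambda t'}\|\xi(t')\|\le e^{\lambda t}F(t)$. It exists because the inequality holds at time $0$. For $\tau\in(t',t]$,

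$$2\lambda\|\xi(\tau)\|>e^{\lambda(t-\tau)}F(t)\ge F(\tau)\ge\|s(\tau)\|.$$

By (A1), $\frac d{d\tau}\|\xi\|\le-\lambda\|\xi\|$ on this interval. Thus $e^{\lambda\tau}\|\xi(\tau)\|$ does not increase from $t'$ to $t$, a contradiction. ∎

## Appendix B: Proof of Lemma 2

Write $[t]_i=\eta_i\lfloor t/\eta_i\rfloor$. By continuity,

$$D(t)=D([t]_0)+\sum_{i\ge1}\big(D([t]_i)-D([t]_{i-1})\big).$$

The term of level $i\ge0$ is constant on each interval of that level and has norm at most $b2^{-i}$. Its value depends only on coefficients whose intervals begin strictly earlier. Define $\zeta'_{i,l}$ by adding this value, divided by $\alpha2^{-i/4}$, to $\zeta_{i,l}$. Then $Z_{\zeta'}=Z_\zeta+D$.

Each scalar coefficient of level $i$ moves by at most $b2^{-3i/4}/\alpha$, and there are at most $2m2^iT/\eta$ of them. The squares of these deterministic bounds therefore have a sum

$$\Sigma\le\frac{2mb^2T}{\alpha^2\eta}\sum_{i\ge0}2^{-i/2}\le c\,b^2T/\eta.\tag{B1}$$

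The function $\sqrt\phi$, extended by zero, is absolutely continuous, and its derivative has squared $L^2$ norm $\pi^2/4$. Hence, for every $\beta\in\mathbb R$,

$$\int\sqrt{\phi(x)\phi(x-\beta)}\,dx=1-\tfrac12\big\|\sqrt\phi-\sqrt{\phi(\cdot-\beta)}\big\|_{L^2}^2\ge1-\frac{\pi^2\beta^2}8.\tag{B2}$$

Fix finitely many scalar coefficients, order them by the left endpoints of their intervals, and condition on all the other entries of $\zeta$. Each selected entry of $\zeta'$ equals the corresponding entry of $\zeta$ plus a function of the earlier selected entries. Those earlier entries can be recovered successively from their shifted values. So the conditional density of each shifted entry, given the earlier shifted entries, is a translate of $\phi$ by at most its deterministic bound.

Let $\mathcal A$ be the integral of the geometric mean of the joint densities of the shifted and unshifted entries. Integrating from the last coordinate to the first and using (B2) gives $\mathcal A\ge1-\pi^2\Sigma/8$. By the Cauchy–Schwarz inequality, the total variation distance between the two laws is at most

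$$\sqrt{2(1-\mathcal A)}\le\frac\pi2\sqrt\Sigma.$$

Averaging over the conditioned entries and using (B1) proves (5) for every set that depends on finitely many coefficients. These sets form an algebra that generates the product $\sigma$-algebra. Approximation with respect to the sum of the two laws extends (5) to all measurable sets. ∎

## References

[1] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Syst. Control Lett.*, vol. 39, 2000.

[2] B. T. Costic, D. M. Dawson, M. S. de Queiroz, and V. Kapila, "Quaternion-based adaptive attitude tracking controller without velocity measurements," *J. Guid. Control Dyn.*, vol. 24, 2001.

[3] J. Ahmed, V. T. Coppola, and D. S. Bernstein, "Adaptive asymptotic tracking of spacecraft attitude motion with inertia matrix identification," *J. Guid. Control Dyn.*, vol. 21, 1998.

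[4] X. Shao, Q. Hu, D. Li, Y. Shi, and B. Yi, "Composite adaptive control for anti-unwinding attitude maneuvers: An exponential stability result without persistent excitation," arXiv:2108.09901, 2021.

[5] L. Cervantes-Pérez, J. G. Romero, R. Ortega, V. Santibáñez, and J. Sandoval, "Three high performance global tracking composite adaptive controllers for fully actuated Euler-Lagrange systems: Experimental validation," arXiv:2609.27010, 2026.

[6] J. Shen, W. Wang, C. Wen, and J. Lü, "Composite learning adaptive control without excitation condition," arXiv:2408.01731, 2024.

[7] D. Thakur, S. Srikant, and M. R. Akella, "Adaptive attitude-tracking control of spacecraft with uncertain time-varying inertia parameters," *J. Guid. Control Dyn.*, vol. 38, 2015.

[8] K. Chen and A. Astolfi, "Adaptive control for systems with time-varying parameters," *IEEE Trans. Autom. Control*, vol. 66, 2021.

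[9] O. S. Patil, R. Sun, S. Bhasin, and W. E. Dixon, "Adaptive control of time-varying parameter systems with asymptotic tracking," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[10] J. E. Gaudio, A. M. Annaswamy, E. Lavretsky, and M. A. Bolender, "Parameter estimation in adaptive control of time-varying systems under a range of excitation conditions," arXiv:1911.03810, 2019.

[11] R. Goel and S. B. Roy, "Composite adaptive control for time-varying systems with dual adaptation," arXiv:2206.01700, 2022.

[12] Y. Song, K. Zhao, and M. Krstic, "Adaptive control with exponential regulation in the absence of persistent excitation," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[13] J. G. Lee and S. Trenn, "Asymptotic tracking via funnel control," in *Proc. IEEE Conf. Decision and Control*, 2019.

[14] P. Combes, A. K. Jebai, F. Malrait, P. Martin, and P. Rouchon, "Adding virtual measurements by signal injection," in *Proc. American Control Conf.*, 2016.

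[15] A. V. Goldenshluger and B. T. Polyak, "Estimation of regression parameters with arbitrary noise," *Math. Methods Statist.*, vol. 2, 1993.

[16] O. Granichin, "Linear regression and filtering under nonstandard assumptions (arbitrary noise)," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[17] A. Levant, "Robust exact differentiation via sliding mode technique," *Automatica*, vol. 34, 1998.

[18] R. Seeber and H. Haimovich, "Optimal robust exact differentiation via linear adaptive techniques," *Automatica*, vol. 148, 2023.

[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] K. Azuma, "Weighted sums of certain dependent random variables," *Tôhoku Math. J.*, vol. 19, 1967.
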